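# Which Player's Heterogeneity Costs Communication? Two Exact Thresholds in Federated Min-Max Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated min-max learning is often analyzed under separate bounds $\sigma_{x,G}$ and $\sigma_{y,G}$ on the dissimilarity of the clients' primal and dual gradients. For non-convex-PL problems with condition number $\kappa$, the best known communication complexity, $\mathcal O(\kappa\epsilon^{-2})$, depends on neither bound. We show that the optimal complexity has three phases, and we locate both boundaries exactly. Above $\epsilon=\sigma_{x,G}+\sqrt{\kappa-1}\,\sigma_{y,G}$, only $\mathcal O(\kappa\log\kappa)$ rounds are needed, whatever the initial gap. Below $\epsilon=\sqrt{\kappa-1}\,\sigma_{y,G}$, the complexity is $\Theta(\kappa\epsilon^{-2})$, even if all clients have the same primal gradient. In between, it is $\Theta(\epsilon^{-2})$. The last two statements hold up to an additive $\mathcal O(\kappa\log\kappa)$. Thus arbitrary primal heterogeneity never forces the factor $\kappa$, whereas dual heterogeneity far below the target accuracy does. The lower bounds cover all randomized algorithms with any dimension-independent number of local steps.

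## 1 Introduction

Local updates are the standard way to save communication in federated min-max learning. For non-convex-PL (Polyak-Łojasiewicz) problems, Yang, Liu, Zhang and Liu [1] gave $\mathcal O(\epsilon^{-2})$ round bounds for two methods. SAGDA uses control variates and allows arbitrary heterogeneity. FSGDA has no control variates and assumes bounded gradient dissimilarity, with one constant for each player.

The two bounds have the same order, so under full participation the dissimilarity assumption appears to buy nothing. This remains true after the improvement from $\kappa^2$ to $\kappa$ in [2]. Yet identical clients need no communication at all. The two constants can also be very different: the GAN loss in [1] has the form $g(x,y)+h_i(y)$, so its primal dissimilarity is zero. This leads to our question: *How much heterogeneity can each player have before communication becomes necessary, and which player is responsible for the condition number?*

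We answer both parts. Write $H=L_f\Delta/\epsilon^2$, where $L_f$ is the smoothness constant and $\Delta$ is the initial gap.

- **A rate without the factor $\kappa$.** If $\sqrt{\kappa-1}\,\sigma_{y,G}<\epsilon$, our algorithm needs $\mathcal O(H+\kappa\log\kappa)$ rounds under arbitrary primal heterogeneity. This improves the leading term of [2] by a factor of $\kappa$.
- **The exact dual threshold.** If $\sqrt{\kappa-1}\,\sigma_{y,G}>\epsilon$, every algorithm needs $\Omega(\kappa H)$ rounds, already for losses of the form $g(x,y)+h_i(y)$.
- **The exact joint threshold.** The number of rounds is independent of $H$ when $\sigma_{x,G}+\sqrt{\kappa-1}\,\sigma_{y,G}<\epsilon$. It is $\Omega(H)$ when the inequality is reversed.

**Table 1.** Rounds needed to reach $\|\nabla\Phi\|\le\epsilon$ under full participation. Each inequality must hold with a fixed relative margin, which may be arbitrarily small. Rows involving $H$ take $H$ large.

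| Result | Heterogeneity | Rounds |
|---|---|---|
| FSGDA, SAGDA [1] (as tabulated in [2]) | bounded, arbitrary | $\mathcal O(\kappa^2H)$ |
| FESS-GDA [2] | bounded | $\mathcal O(\kappa H)$ |
| **Corollary 1** | $\sigma_{x,G}+\sqrt{\kappa-1}\,\sigma_{y,G}<\epsilon$ | $\mathcal O(\kappa\log\kappa)$ |
| **Corollary 1** | $\sqrt{\kappa-1}\,\sigma_{y,G}<\epsilon<\sigma_{x,G}+\sqrt{\kappa-1}\,\sigma_{y,G}$ | $\Theta(H)$ |
| **Corollary 1** | $\epsilon<\sqrt{\kappa-1}\,\sigma_{y,G}$ | $\Theta(\kappa H)$ |

Section 2 discusses earlier work. Section 3 presents the algorithm and the theorems, and Section 4 concludes. All proofs are in the appendix.

## 2 Related work

**1) Federated Learning:** The round bounds in [1, 2, 6] do not improve in order as the dissimilarity becomes small. For minimization, Patel et al. [5] prove a lower bound for zero-respecting methods. With dissimilarity $\zeta$, its heterogeneity term gives order $\min\{\zeta^2,L_f\Delta\}/\epsilon^2$ rounds, which is constant when $\zeta$ is comparable to $\epsilon$.

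Our algorithm borrows control variates from [1, 8], communication by coin flips from [9], and a local phase followed by a global phase from [7]. Its local ascent is analyzed as a biased gradient method [10].

**2) Min-max Optimization:** J. Yang et al. [3] obtain the centralized $\mathcal O(\kappa H)$ rate. They also convert an $(\epsilon,\epsilon/\sqrt\kappa)$-stationary point of $f$ into an $\mathcal O(\epsilon)$-stationary point of $\Phi$, so the scale $\epsilon/\sqrt\kappa$ already appears there. Our final phase is a variant of their proximal scheme.

Descent with an approximate maximization oracle is usually analyzed through the Moreau envelope [11, 12]. We use a different envelope to avoid losing a constant factor in the thresholds.

**3) Lower Bounds:** Pan and Li [4] prove that deterministic centralized methods need $\Omega(\kappa H)$ queries. That result does not bound rounds when local queries are free.

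Our constructions use the chain and random rotation of [13], a smooth cutoff in the spirit of [14], and the distribution of links among clients from [15]. Quadratic lifting appears in [16], and dual chains inside a primal chain appear in [4, 17]. The new step is to split these chains among clients with the least possible dissimilarity.

## 3 Problem statement and algorithm design

For $M\ge2$ clients, consider
$$\min_x\max_y f(x,y),\qquad f=\frac1M\sum_{i\in[M]}f_i,\qquad \Phi(x)=\max_yf(x,y),$$
over Euclidean spaces of arbitrary finite dimension. The first three assumptions are taken from [1].

**Assumption 1 (Lipschitz Smooth).** Each $\nabla f_i$ is $L_f$-Lipschitz in $(x,y)$.

**Assumption 2 (PL Condition).** $\|\nabla_yf(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$ everywhere. We take $\kappa=L_f/\mu\ge2$.

**Assumption 3 (Bounded Gradient Dissimilarity).** For every $i$, $\|\nabla_xf_i-\nabla_xf\|\le\sigma_{x,G}$ and $\|\nabla_yf_i-\nabla_yf\|\le\sigma_{y,G}$ everywhere. The value $\infty$ is allowed.

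**Assumption 4 (Initial Gaps).** $\Phi(0)-\inf\Phi\le\Delta$ and $\Phi(0)-f(0,0)\le\Delta$.

**Definition 1 (Complexity).** In one round, each client makes at most $K$ adaptive queries to its own $(f_i,\nabla f_i)$, and then all information may be shared. Let $R^\star$ be the least number of rounds in which some randomized algorithm finds $x$ with $\|\nabla\Phi(x)\|\le\epsilon$, with probability at least $2/3$ on every instance. The budget $K$ may depend on all parameters except the dimension.

Replacing $f_i(z)$ by $L_f\epsilon^{-2}f_i(\epsilon z/L_f)$ makes $L_f=\epsilon=1$. This scaling preserves $\kappa$ and
$$H=\frac{L_f\Delta}{\epsilon^2},\qquad \alpha=\frac{\sigma_{x,G}}\epsilon,\qquad\beta=\frac{\sqrt{\kappa-1}\,\sigma_{y,G}}\epsilon .$$
Fix a margin $\gamma\in(0,1/2]$. All hidden constants, and all constants denoted by $C$, depend only on $\gamma$.

### 3.1 The Anchored Descent with Local Ascent (ADLA) Algorithm

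We state the algorithm for $L_f=\epsilon=1$. Client 1 does the local work, and $D=f-f_1$. Option I runs without corrections, while Option II corrects the primal gradient. Put $b=\alpha$ in Option I and $b=0$ in Option II, and suppose $b+\beta\le1-\gamma$. Set
$$r=1-b-\frac\gamma2,\quad \sigma=\frac{r-\gamma/4}{\sqrt{\kappa-1}},\quad n=\Big\lceil\frac{32\kappa}\gamma\Big\rceil,\quad\lambda=\frac\gamma{16},\quad\Lambda=\frac{100}{\gamma^2},\quad p=\Lambda+2\lambda .$$
Then $\gamma/2\le r\le1$, $\sigma\ge\sigma_{y,G}$ and $\gamma^2/16\le\kappa\sigma^2\le2$. Evaluating $\nabla f$ at a point chosen by client 1 costs at most two rounds. There are three subroutines.

**Ascend$(x,\bar y)$** needs no communication. Starting at $\bar y$, repeat $y\leftarrow y+\nabla_yf_1(x,y)$ while $\|\nabla_yf_1(x,y)\|>3\sigma$. Call the resulting point $y^0$. Take $n$ more steps and return a uniformly random element of $y^0,\dots,y^{n-1}$.

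**Refresh$(w,\bar y)$** evaluates $\nabla f$ once. Define
$$F(x,y)=f_1(x,y)+\langle\nabla_xD(w,\bar y),x-w\rangle+\tfrac{p-2}2\|x-w\|^2,\qquad q(y)=\min_xF(x,y).$$
Starting at $\bar y$, compute $g$ with $\|g-\nabla q(y)\|\le\sigma$ by local strongly convex minimization. If $\|g\|\le100\sigma$, return $y$. Otherwise set $y\leftarrow y+g/2$ and repeat.

**Polish$(x,y)$** evaluates $\nabla f$ at every inner step. It keeps a center $w$, initially $x$. Its inner step and residual are
$$(x,y)\leftarrow\big(w-\tfrac1p\nabla_xf,\ y+\tfrac12\nabla_yf\big),\qquad \mathcal R=\|\nabla_xf+p(x-w)\|^2+\kappa\|\nabla_yf\|^2 .$$
With $\rho=\frac12(\frac{\gamma}{100p})^2$ and $J=\lceil10p/\gamma\rceil$, it repeats the following.

1. Take inner steps until $\mathcal R\le\rho$, and set $u=p(w-x)$.
2. If $\|u\|\le1-\gamma/20$, take inner steps until $\mathcal R\le\rho/\kappa^2$ and return $x$.
3. Otherwise move the center: $w\leftarrow w-(r/J)u/\|u\|$.

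> **Algorithm 1 (ADLA).** Let $\tau=\tau(\gamma)\in(0,1)$ be small, $\eta=\tau/\kappa$ and $I=\lceil\kappa H/\tau^2\rceil$.
>
> 1. Set $x_0=w=0$ and $\bar y=0$. In Option II, apply $\bar y\leftarrow\mathrm{Refresh}(0,\bar y)$ a total of $\lceil\log_2\kappa\rceil$ times.
> 2. For $k=0,\dots,I-1$, let $Y_k=\mathrm{Ascend}(x_k,\bar y)$ and update as follows.
>    - **Option I:** $v_k=\nabla_xf_1(x_k,Y_k)$ and $x_{k+1}=x_k-\eta v_k$.
>    - **Option II:** $v_k=\nabla_xf_1(x_k,Y_k)+\nabla_xD(w,\bar y)$. With probability $1-1/\kappa$, set $x_{k+1}=x_k-\eta v_k$. Otherwise obtain $e_k=\nabla_xf(x_k,Y_k)-v_k$ and set $x_{k+1}=x_k-\eta v_k-\tau e_k$. In that case also set $(w,\bar y)\leftarrow(x_k,\mathrm{Refresh}(x_k,\bar y))$ and recompute $\nabla_xD(w,\bar y)$.
> 3. Draw $k$ uniformly from $\{0,\dots,I-1\}$ and return $\mathrm{Polish}(x_k,Y_k)$.

**Theorem 1 (Convergence Rate of ADLA).** Let Assumptions 1–4 hold and $H\ge1$.

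- If $\alpha+\beta\le1-\gamma$, then $\mathcal O(1)$ truncated runs of Option I give $R^\star=\mathcal O(\kappa\log\kappa)$.
- If $\beta\le1-\gamma$, then $\mathcal O(1)$ truncated runs of Option II give $R^\star=\mathcal O(H+\kappa\log\kappa)$, even for $\alpha=\infty$.
- In all cases, $\mathrm{Polish}(0,0)$ gives $R^\star=\mathcal O(\kappa H+\kappa\log\kappa)$.

The third bound is known [2, 3]. The first two use Assumption 3 for client 1 only.

To see where the thresholds come from, suppose that $\nabla f_1(x,y)=0$. Lemma 1 below shows that, within distance $t$ of $x$, the function $\Phi$ can drop by at most $\alpha t+(t^2+\beta^2)/2$. The infimum of this expression divided by $t$ is $\alpha+\beta$. Correcting the primal gradient removes $\alpha$. Refresh keeps the variance of that correction independent of $\kappa$.

### 3.2 Optimality of the two thresholds

**Theorem 2 (Lower Bounds).** Let $H\ge H_0(\gamma)$.

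- If $\alpha+\beta\ge1+\gamma$, then $R^\star=\Omega(H)$, even if every $f_i$ is $\mu$-strongly concave in $y$.
- If $\beta\ge1+\gamma$, then $R^\star=\Omega(\kappa H)$, even if $\alpha=0$.

Combining the two theorems gives the following.

**Corollary 1 (Three Phases).** For $H\ge\max\{H_0(\gamma),\kappa\log\kappa\}$,
$$R^\star=\begin{cases}\mathcal O(\kappa\log\kappa),&\alpha+\beta\le1-\gamma,\\ \Theta(H),&\beta\le1-\gamma\ \text{ and }\ \alpha+\beta\ge1+\gamma,\\ \Theta(\kappa H),&\beta\ge1+\gamma.\end{cases}$$

Since $\gamma$ is arbitrary, neither threshold can be moved by any constant factor. If a single constant is used for both players, the ratio of the two thresholds is $1+1/\sqrt{\kappa-1}$. The middle phase then disappears as $\kappa$ grows, so it is only visible with the separate constants of [1].

## 4 Conclusion

The two players affect communication differently. The sum $\sigma_{x,G}+\sqrt{\kappa-1}\,\sigma_{y,G}$ decides whether the number of rounds grows with the initial gap. The dual term alone decides whether that growth carries the factor $\kappa$.

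Our upper bounds assume exact local gradients and full participation. We do not determine the behavior as $\gamma\to0$, or whether the additive $\kappa\log\kappa$ term is necessary.

## Appendix A: Proof

### A.1 Proof for ADLA

Take $L_f=\epsilon=1$. By [18, Lemma A.5], $\Phi$ is $2\kappa$-smooth, and $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$. By [19, Theorem 2], some maximizer lies within distance $\kappa\|\nabla_yf(x,y)\|$ of $y$. Hence
$$\|\nabla_xf(x,y)-\nabla\Phi(x)\|\le\kappa\|\nabla_yf(x,y)\|.\tag{1}$$

For a center $w$, write $\hat f=f+\frac p2\|x-w\|^2$ and $\hat\Phi=\Phi+\frac p2\|x-w\|^2$. Both are $(p-1)$-strongly convex in $x$. Define
$$P(w)=\min_x\hat\Phi(x),\qquad d(w,y)=\min_x\hat f(x,y),\qquad G(w,y)=P(w)-d(w,y)\ge0,$$
and call the minimizers $\hat x$ and $x(y)$. The Moreau envelopes $P$ and $d(\cdot,y)$ are $p$-smooth, and $\nabla P(w)=p(w-\hat x)=\nabla\Phi(\hat x)$.

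Our potential is an envelope that charges almost nothing up to distance $r$:
$$\omega(t)=\tfrac\lambda2t^2+\tfrac\Lambda2(t-r)_+^2,\qquad\Psi(x)=\min_{x'}\{\Phi(x')+\omega(\|x-x'\|)\},\qquad\Gamma=\Phi-\Psi .$$
Call $x$ *good* if $\Gamma(x)\le(1-\gamma/4)r$.

Since $\omega(t)\le pt^2/2$, we have $\Gamma\ge\Phi-P$. Strong convexity, $\hat f(\hat x,y)\le P(w)$ and the smoothness of $\Phi$ give
$$\|w-\hat x\|^2\le\frac{2\Gamma(w)}{p-1},\qquad\|x(y)-\hat x\|^2\le\frac{2G(w,y)}{p-1},\qquad\|\nabla\Phi\|^2\le C\kappa\Gamma.\tag{2}$$
Also $f(x,y)\ge d(x,y)$, and $G(\cdot,y)$ is nonnegative and $2p$-smooth. Therefore
$$\Phi(x)-f(x,y)\le\Gamma(x)+G(x,y),\qquad G(x,y)\le2G(w,y)+2p\|x-w\|^2.\tag{3}$$

**Lemma 1 (Approximate Subgradient).** For all $x,x',y$,
$$\Phi(x')\ge\Phi(x)+\langle\nabla_xf(x,y),x'-x\rangle-\tfrac12\|x'-x\|^2-\tfrac{\kappa-1}2\|\nabla_yf(x,y)\|^2 .$$

*Proof.* Let $g=\nabla_yf(x,y)$. Joint smoothness gives
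$$\Phi(x')\ge f(x',y+g)\ge f(x,y)+\langle\nabla_xf(x,y),x'-x\rangle-\tfrac12\|x'-x\|^2+\tfrac12\|g\|^2.$$
The PL condition gives $f(x,y)\ge\Phi(x)-\frac\kappa2\|g\|^2$. ∎

**Lemma 2 (Local Ascent).** The output $Y$ of $\mathrm{Ascend}(x,\bar y)$ satisfies $(\kappa-1)\mathbb E\|\nabla_yf(x,Y)\|^2\le r^2$. In every outcome,
$$\|\nabla_yf(x,Y)\|\le C,\qquad\sigma\|Y-\bar y\|\le2(\Phi(x)-f(x,\bar y))+C .$$

*Proof.* Write $g=\nabla_yf$ and $g_1=\nabla_yf_1$. Each step increases $f$ by at least
$$\langle g,g_1\rangle-\tfrac12\|g_1\|^2=\tfrac12(\|g\|^2-\|g-g_1\|^2).$$
While $\|g_1\|>3\sigma$, the left side is at least $\sigma\|g_1\|/2$. So the first stage has length at most $2(\Phi(x)-f(x,\bar y))/\sigma$.

At $y^0$ we have $\|g\|\le4\sigma$, so the remaining gap is at most $8\kappa\sigma^2$. Summing over the next $n$ steps gives
$$\mathbb E\|\nabla_yf(x,Y)\|^2\le\sigma^2(1+16\kappa/n)\le\sigma^2(1+\gamma/4)^2\le r^2/(\kappa-1).$$
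Each individual squared norm is at most $n$ times this mean, hence at most $C$. The second stage has length at most $3n\sigma\le C/\sigma$. ∎

**Lemma 3 (One Step Progress for $\Psi$).** Let $Y$ be as in Lemma 2. Let $V$ be a random vector with $\|\mathbb EV-\mathbb E\nabla_xf(x,Y)\|\le b$, and put $\Gamma_0=(1-3\gamma/8)r$. Then
$$\mathbb E\Psi(x-\eta V)\le\Psi(x)-\eta\lambda(\Gamma(x)-\Gamma_0)_++\eta p\,\mathbf 1\{x\text{ good}\}+\tfrac p2\eta^2\mathbb E\|V\|^2 .$$

*Proof.* Let $x'$ attain $\Psi(x)$, and let $t=\|x-x'\|$. The function $\omega(\|\cdot\|)$ is $p$-smooth, and its gradient at $x-x'$ is $a(x-x')$ for some $a\in[\lambda,p]$. Using $x'$ as a competitor,
$$\mathbb E\Psi(x-\eta V)\le\Psi(x)-\eta a\langle\mathbb EV,x-x'\rangle+\tfrac p2\eta^2\mathbb E\|V\|^2.$$
Put $u=(t-r)_+$. Lemmas 1 and 2 give
$$\begin{aligned}\langle\mathbb EV,x-x'\rangle&\ge\Gamma(x)+\omega(t)-bt-\tfrac12(t^2+r^2)\\&\ge\Gamma(x)-(b+r)r-u+\tfrac{\Lambda-1}2u^2\ \ge\ \Gamma(x)-\Gamma_0 .\end{aligned}$$
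Here we used $b+r=1-\gamma/2$ and $\frac1{2(\Lambda-1)}\le\gamma r/8$. If $\Gamma(x)<\Gamma_0$, then $x$ is good and $a(\Gamma(x)-\Gamma_0)\ge-p$. ∎

**Lemma 4 (Anchor Contraction).** If $y^+=\mathrm{Refresh}(w,\bar y)$, then
$$G(w,y^+)\le\tfrac14G(w,\bar y)+\Gamma(w)+C.$$

*Proof.* Add the constant $D(w,\bar y)$ to $F$, which does not change the procedure. The function $D$ is $2$-smooth and is $\sigma$-Lipschitz in $y$, so
$$-\sigma\|y-\bar y\|\le\hat f(x,y)-F(x,y)\le\sigma\|y-\bar y\|+2\|x-w\|^2.\tag{4}$$
Any $(p-1)$-strongly convex $h$ with minimizer $x_h$ satisfies
$$h(x)-2\|x-w\|^2\ge\min h-4\|x_h-w\|^2.\tag{5}$$
Abbreviate $G=G(w,\bar y)$, $\Gamma=\Gamma(w)$ and $P=P(w)$. By (4), (5) and (2),
$$P-q(\bar y)\le G+4\|x(\bar y)-w\|^2\le2G+\Gamma .$$

The minimizer $\xi(y)$ of $F(\cdot,y)$ is $\frac1{p-3}$-Lipschitz. Thus $\nabla q(y)=\nabla_yf_1(\xi(y),y)$ is $2$-Lipschitz. Each step gains at least $\frac14\|g\|^2-\frac12\sigma\|g\|$, which is at least $49\sigma$ times its length.

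Let $\ell$ be the path length. By (4), $q\le P+\sigma\ell$ along the path. So the loop terminates, and $48\sigma\ell\le2G+\Gamma$.

At termination, $\xi=\xi(y^+)$ satisfies $\|\nabla_yf(\xi,y^+)\|\le102\sigma$. The PL condition gives $f(\xi,y^+)\ge\Phi(\xi)-C$. Applying (4) twice and then (5),
$$d(w,y^+)\ge q(y^+)-\sigma\ell\ge\hat\Phi(\xi)-2\|\xi-w\|^2-2\sigma\ell-C\ge P-4\|\hat x-w\|^2-2\sigma\ell-C .$$
The bound on $\sigma\ell$ and (2) finish the proof. ∎

**Lemma 5 (Polishing).** Polish returns a point with $\|\nabla\Phi\|\le1$. If its initial residual is $\mathcal R_0$ and it moves the center $j$ times, it uses at most $C\kappa(j+\log(\kappa+\mathcal R_0))$ rounds. From $x=0$ we have $j\le CH$, and from a good $x$ we have $j<J$.

*Proof.* *Inner steps.* Fix $w$. Put $\delta=\|x-x(y)\|$, $g=\nabla_yd(w,y)=\nabla_yf(x(y),y)$ and $W=G(w,y)+\delta^2$. The PL condition gives
$$\|g\|^2\ge\tfrac2\kappa\big(\hat\Phi(x(y))-d(w,y)\big)\ge\tfrac2\kappa G(w,y).$$
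The map $x(\cdot)$ is $\frac1{p-1}$-Lipschitz, so $d(w,\cdot)$ is $2$-smooth. An inner step therefore raises $d$ by at least $\frac14(\|g\|^2-\delta^2)$. The new value of $\delta$ is at most $\frac\delta p+\frac{\|g\|+\delta}{2(p-1)}\le\frac{\|g\|+\delta}{10}$. Hence
$$W^+\le W-\tfrac15(\|g\|^2+\delta^2)\le(1-\tfrac1{5\kappa})W .$$

Next, $G(w,y)\le[\Phi(x)-f(x,y)]+[\hat f(x,y)-d(w,y)]$. The PL condition, strong convexity, smoothness and (2) then give
$$W\le\mathcal R\le C\kappa(\|g\|^2+\delta^2),\qquad\|x-\hat x\|^2\le2\mathcal R.\tag{6}$$
After $t$ steps, $W\le e^{-t/(5\kappa)}\mathcal R_0$. One of the next $\lceil\kappa\rceil$ iterates has $\|g\|^2+\delta^2\le5W/\kappa$, and so has residual at most $CW$. Thus any target $\rho'$ is reached in $C\kappa\log(2+\mathcal R_0/\rho')$ steps. After a move of the center the residual is at most $C$, which proves the round bound.

*Moves.* By (6), $\|u-\nabla P(w)\|\le\gamma/100$. At termination,
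$$\|\nabla\Phi(x)\|\le\|\nabla P(w)\|+2\kappa\|x-\hat x\|\le1.$$
Each move lowers $P$ by at least $(1-\frac\gamma{20}-\frac\gamma{100}-\frac\gamma{20})\frac rJ\ge(1-\frac\gamma8)\frac rJ$. Since $P(0)-\inf P\le H$, this gives $j\le CH$ from the origin.

Suppose that $J$ moves are made from the starting point $x$. Then $\|w-x\|\le r$ and $P(w)\le\Phi(x)-(1-\gamma/8)r$. Consequently
$$\Psi(x)\le\Phi(\hat x)+\omega(r+\|\hat x-w\|)\le P(w)+\lambda r^2\le\Phi(x)-(1-3\gamma/16)r,$$
so $x$ is not good. ∎

**Proof of Theorem 1.** Assumption 4 gives $\|\nabla_yf(0,0)\|^2\le2H$ and $\|\nabla\Phi(0)\|^2\le4\kappa H$. By (1), the residual at the origin is at most $C\kappa^2H$. Lemma 5 proves the third claim.

For the other claims, let $\mathbb E_k$ condition on the history before step $k$. Write $\langle Z\rangle=I^{-1}\sum_{k<I}\mathbb EZ_k$. These averages are finite because all variables take finitely many values. Write $x_{k+1}=x_k-\eta V_k$. Lemma 3 applies in both options, since in Option II we have $\mathbb E_kV_k=\mathbb E_k\nabla_xf(x_k,Y_k)$.

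*Step 1: second moments.* We show that, for small $\tau$,
$$\langle\|V\|^2\rangle\le C\kappa\big(1+\langle\Gamma(x)\rangle\big),\tag{7}$$
with $C$ independent of $\tau$. By (1), (2) and Lemma 2,
$$\mathbb E_k\|\nabla_xf(x_k,Y_k)\|^2\le C\kappa(1+\Gamma(x_k)).$$
This proves (7) for Option I.

For Option II, let $(w_k,\bar y_k)$ be the anchor at step $k$, and put
$$S_k=\|x_k-w_k\|^2,\qquad G_k=G(w_k,\bar y_k),\qquad Z_k=1+\Gamma(x_k)+\Gamma(w_k)+S_k+G_k .$$
Define $e_k=\nabla_xD(x_k,Y_k)-\nabla_xD(w_k,\bar y_k)$ at every step, whether or not it is computed.

The function $D(\cdot,Y_k)-D(\cdot,\bar y_k)$ is $4$-smooth and bounded in absolute value by $\sigma\|Y_k-\bar y_k\|$. Its squared gradient norm is therefore at most $16\sigma\|Y_k-\bar y_k\|$. In this way the dual dissimilarity controls the primal error. Lemma 2 and (3) give
$$\mathbb E_k\|e_k\|^2\le8S_k+32\sigma\,\mathbb E_k\|Y_k-\bar y_k\|\le CZ_k .$$
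It follows that $\mathbb E_k\|v_k\|^2$ and $\mathbb E_k\|V_k\|^2$ are at most $C\kappa Z_k$.

The definition of $\Psi$ gives $\Phi(w_k)-\Phi(x_k)\le\Gamma(w_k)+\frac p2S_k$. Lemma 1 with $x'=w_k$ then yields $\mathbb E_k\langle v_k,w_k-x_k\rangle\le CZ_k$. Averaging over the coin, and using Lemma 4 and (3) for the last line,
$$\begin{aligned}\mathbb E_kS_{k+1}&\le(1-\tfrac1\kappa)S_k+C\eta Z_k,\\ \mathbb E_k\Gamma(w_{k+1})&=(1-\tfrac1\kappa)\Gamma(w_k)+\tfrac1\kappa\Gamma(x_k),\\ \mathbb E_kG_{k+1}&\le(1-\tfrac1{2\kappa})G_k+\tfrac C\kappa(1+\Gamma(x_k)+S_k).\end{aligned}$$

Initially $S_0=0$ and $\Gamma(0)\le H$. By (6), $G(0,0)\le C\kappa^2H$, so the initial refreshes give $G_0\le CH$. Sum the three recursions and use $I\ge\kappa H$:
$$\langle S\rangle\le C\tau\langle Z\rangle,\qquad\langle Z\rangle\le C\big(1+\langle\Gamma(x)\rangle+\langle S\rangle\big).$$
For small $\tau$ this gives $\langle Z\rangle\le C(1+\langle\Gamma(x)\rangle)$, which proves (7).

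*Step 2: good iterates.* Let $X=\langle(\Gamma(x)-\Gamma_0)_+\rangle$, and let $\pi$ be the probability that the selected iterate is good. Telescope Lemma 3, using (7), $\Psi(0)-\inf\Psi\le H$ and $\eta I\ge H/\tau$:
$$\lambda X\le p\pi+C\tau(1+X).$$
Choose $\tau$ with $C\tau\le\lambda\gamma^2/128$. An iterate that is not good has $\Gamma-\Gamma_0\ge\gamma r/8\ge\gamma^2/16$. So either $\pi\ge1/2$ or $X\ge\gamma^2/32$. In both cases $\pi\ge\lambda\gamma^2/(128p)$.

*Step 3: rounds.* At a good iterate, (1), (2) and Lemma 2 give $\mathcal R_0\le C\kappa^2$. Polish then takes $\mathcal O(\kappa\log\kappa)$ rounds. Before Polish, Option I does not communicate, and Option II uses $\mathcal O(H+\log\kappa)$ rounds in expectation.

Truncate each run at a large multiple of the claimed bound. By Markov's inequality, it still finishes with probability bounded below in terms of $\gamma$. Every finished run is correct, so $\mathcal O(1)$ independent runs suffice.

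Finally, the proofs of Lemmas 2 and 4 bound each local loop in terms of $\kappa$, $\gamma$ and the gaps at its start. Smoothness and induction on $k$ bound all iterates and gaps in terms of $(\kappa,H,\gamma)$. Hence $K$ is independent of the dimension. ∎

### A.2 Proof for the lower bounds: common tools

Auxiliary notation is reset from here on. Let $\nu=\gamma/100$. Our instances use $\epsilon=1-2\nu$, and by scaling it suffices to check $\kappa,H,\alpha,\beta$. Fix three smooth functions:

- a nondecreasing $\psi$ with $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$;
- $\varphi\ge0$ with compactly supported derivative $\varphi'\in[0,1]$, where $\varphi'=1$ on $[-1/\nu,1]$;
- for a small $\eta\le1/16$, a bump $\zeta$ supported in $[-4\eta,4\eta]$, with $\zeta(t)=t$ on $[-\eta,\eta]$, $|\zeta'|\le1$ and $|\zeta|\le2\eta$.

The difference $\varphi-\zeta$ is constant on $[-\eta,\eta]$. We use this cancellation to hide a coordinate from a client.

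For a length $N\ge100$, put $B=1+\|\psi'\|_\infty\|\varphi\|_\infty$ and $\varrho=(B\sqrt N+1)/\nu$. Let $\rho:\mathbb R^d\to\mathbb R^d$ be a smooth radial $1$-Lipschitz map that is the identity on the ball of radius $\varrho$. Choose it with $\|\rho\|\le2\varrho$ and with an $\mathcal O(1/\varrho)$-Lipschitz Jacobian.

For orthonormal columns $U_1,\dots,U_N$ and a scalar *switch* $w_0$, define the *chain*
$$\phi(v)=\frac\nu2\|v\|^2-\sum_{k=1}^N\psi(w_{k-1})\varphi(w_k),\qquad w_k=\langle U_k,\rho(v)\rangle\quad(k\ge1).$$

**Lemma 6 (Chain).** For some $C_0=C_0(\nu)\ge1$:

(a) $\phi$ is $C_0$-smooth in $(v,w_0)$, and
$$|\partial_{w_0}\phi|\le C_0,\quad\|\nabla\phi-\nu v\|\le B\sqrt N,\quad-C_0N\le\phi-\tfrac\nu2\|v\|^2\le0,\quad\phi\le C_0(N+\|\nabla\phi\|^2).$$

(b) If $w_0\ge1$ and $\|\nabla\phi(v)\|<1-\nu$, then every $w_k\ge1$ and $\phi(v)\le-N$.

*Proof.* As a function of $w$, the sum has a bounded tridiagonal Hessian and partial derivatives bounded by $B$. Composing with $\rho$ adds $\mathcal O(B\sqrt N/\varrho)$ to the smoothness. The last inequality in (a) follows from $\nu\|v\|\le\|\nabla\phi\|+B\sqrt N$.

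In (b), the same bound forces $\|v\|<\varrho$. If $k$ were the first index with $w_k<1$, then
$$-\langle\nabla\phi,U_k\rangle\ge\varphi'(w_k)-\nu w_k\ge1-\nu,$$
a contradiction. So all $w_k\ge1$. Then $\nu\|v\|\le1+\sqrt N$ and $\varphi(w_k)\ge1/\nu$. Hence $\phi\le[(1+\sqrt N)^2/2-N]/\nu\le-N$. ∎

**Links.** List the coordinates of one or more chains in order. A *link* is a selected coordinate $k$ that is not the first of its chain. For a link, put
$$Q_k=\psi(w_{k-1})\zeta(w_k),\qquad\Theta_k=1-\psi\Big(\sum_{l\text{ after }k}\psi(4w_l)\Big).$$
We have $|Q_k|\le2\eta$ and $\|\nabla Q_k\|\le1+\mathcal O(\eta)$. The cutoff $\Theta_k$ equals $1$ if all later coordinates are at most $1/8$, and $0$ if one of them is at least $1/4$.

The first two derivatives of $\Theta_k$ have absolutely bounded operator norm. Indeed, they vanish unless the inner sum is at most $1$, and $(\psi')^2\le2\|\psi''\|_\infty\psi$.

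If $w_{k-1}\ge1/2$, then for every earlier link $k'$, either $Q_{k'}$ or $\Theta_{k'}$ vanishes in a neighborhood. So near any point, at most one link has both $Q_k$ and $\Theta_k$ nonzero.

Partition the clients into three groups of size at most $M/2$, allowing an empty group. Assign successive links to these groups cyclically. If link $k$ is assigned to $\mathcal G$, set $e_{ik}=1$ for $i\in\mathcal G$ and $e_{ik}=-|\mathcal G|/(M-|\mathcal G|)$ otherwise. Then $\sum_ie_{ik}=0$ and $|e_{ik}|\le1$.

Both instances below have an outer chain of length $T$, and we will verify two properties.

- **(Blocking)** Each link $k$ has a set $\mathcal U_k$ of columns. These sets decrease along the list of links and contain the last outer column $U_T$. If $e_{ik}=1$ and all coordinates belonging to $\mathcal U_k$ lie in $(-\eta,\eta)$, then replacing those coordinates by $0$ in the formula for $f_i$ leaves its value unchanged.
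- **(Large gradient)** $\|\nabla\Phi(x)\|>\epsilon$ whenever $\langle U_T,\rho(x)\rangle<1$.

**Lemma 7 (Hiding).** Suppose that a family of admissible instances with $\mathcal L$ links has both properties, for all large $d$ and all choices of columns. Then $R^\star>(\mathcal L-1)/2$.

*Proof.* Fix $K$, a number of rounds $R\le(\mathcal L-1)/2$, and the algorithm's random seed. Draw the frames of the chains independently and uniformly. Number the links $1,\dots,\mathcal L$.

Simulate the algorithm as follows. In round $t$, choose $k\in\{2t-1,2t,2t+1\}$ with $e_{ik}=1$. Answer client $i$ using $f_i$ with the coordinates of $\mathcal U_k$ set to zero.

Earlier rounds used links at most $2t-1$. So each query of client $i$ in round $t$ depends only on columns outside $\mathcal U_k$. Given those columns, each column of $\mathcal U_k$ is uniform on the unit sphere of a subspace of dimension at least $d-N_{\max}$, where $N_{\max}$ is the largest chain length. By Chebyshev's inequality, its coordinate at the query leaves $(-\eta,\eta)$ with probability at most
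$$\frac{4\varrho_{\max}^2}{\eta^2(d-N_{\max})}.$$
The same bound applies to $\langle U_T,\rho(x)\rangle$ at the output $x$.

For large $d$, a union bound shows that none of these events occurs, with probability at least $0.9$. Blocking holds on an open set, so the simulated values and gradients then equal the true ones. The true run therefore has the same output, which is not $\epsilon$-stationary. Averaging over the seed gives a fixed instance with success probability at most $0.1$. ∎

### A.3 Proof for the joint threshold

Decrease $\alpha$ and $\beta$ until $\alpha+\beta=1+\gamma$, and let $\theta=\alpha/(1+\gamma)$. Take a chain $\phi$ of length $T$ with $w_0=1$ and links $2,\dots,T$. Put
$$\phi_i=\phi+\sum_ke_{ik}Q_k\Theta_k.$$
For small $\eta=\eta(\nu)$, we have $\|\nabla\phi_i-\nabla\phi\|\le1+\nu$. All these functions are $\ell$-smooth for some $\ell=\ell(\nu)$.

Set $L_f=4\ell/\nu$ and $m=(1+\nu)L_f/\kappa$, and define $s>0$ by $m(1+s^2)=(1-\nu)L_f$. Then $s^2\ge(1-4\nu)(\kappa-1)\ge\kappa/4$. Let
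$$f_i(x,y)=\phi_i(v)-\frac m2\|y-sx\|^2,\qquad v=\theta x+(1-\theta)y/s .$$

*Assumptions.* The smoothness is at most $(1-\nu)L_f+3\ell\le L_f$. The strong concavity in $y$ is at least $m-\ell/s^2\ge L_f/\kappa$. The two dissimilarities are at most
$$\theta(1+\nu)\le\alpha\epsilon,\qquad\frac{(1-\theta)(1+\nu)}s\le\frac{\beta\epsilon}{\sqrt{\kappa-1}} .$$
We have $\Phi(x)\ge f(x,sx)=\phi(x)\ge-C_0T$. Also $f(0,0)\le0$ and $\Phi(0)-f(0,0)\le\kappa/(2L_fs^2)\le C$. So Assumption 4 holds with $T=\Theta(H)$.

*Large gradient.* At the maximizer in $y$, the first-order condition gives
$$\nabla\Phi(x)=\nabla\phi(v),\qquad v-x=(1-\theta)^2\nabla\phi(v)/(ms^2).$$
Since $ms^2\ge\ell/\nu$, we obtain $\|\nabla\phi(x)\|\le(1+\nu)\|\nabla\Phi(x)\|$. Now apply Lemma 6(b) and $\frac{1-\nu}{1+\nu}>\epsilon$.

*Blocking.* Take $\mathcal U_k=\{U_k,\dots,U_T\}$. When these coordinates are small, all terms after $k$ vanish and $\Theta_k=1$. For $e_{ik}=1$, term $k$ becomes $-\psi(w_{k-1})\varphi(0)$. Earlier cutoffs involve these coordinates only through $\psi(4w_l)=0$.

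Lemma 7 proves the first claim of Theorem 2. ∎

### A.4 Proof for the dual threshold

For $\kappa$ below any fixed $\kappa_0(\nu)$, the claim follows from A.3 with $\alpha=0$. So assume $\kappa\ge\kappa_0$.

Put $m=C_0/\nu$. We choose, in this order, a small $c\le\nu$, a small $\eta\le c/16$, a large $s$ and a large $\kappa_0$. All depend only on $\nu$. Take an integer $N=\Theta(\kappa)$ such that
$$\sigma:=\frac c{s\sqrt N}\quad\text{satisfies}\quad1+10\nu\le\sigma\sqrt\kappa\le1+11\nu .$$

**Construction.** Write the dual variable as
$$y=s\,(v,\ u^1/\sqrt N,\dots,u^T/\sqrt N).$$
Let $\phi(v)$ be an outer chain of length $T$, with coordinates $w_j$ and $w_0=1$. Let $\phi^j(u^j)$ be an inner chain of length $N$, with coordinates $w^j_k$ and switch $w_0^j=4w_{j-1}$. Define $h$ by $h(0)=0$ and $h'(t)=\min\{4t_+,1\}$. Put
$$A_j=\frac34-(2C_0+1)\big(1-\psi(2w_{j-1})\big)-\frac{\psi(w_{j-1})\zeta(w_j)}c+\frac{\phi^j(u^j)}N,$$
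$$f=\Xi-c\sum_{j=1}^Th(A_j),\qquad\Xi(x,v)=\phi(v)-\frac m2\|x-v\|^2 .$$
The term $c\,h(A_j)$ cancels the slope in $w_j$ until a constant fraction of inner chain $j$ has been traversed.

List only the inner coordinates, in lexicographic order. The links are the pairs $(j,k)$ with $2\le k\le n:=\lfloor N/(4\|\varphi\|_\infty)\rfloor$. Define
$$D_{jk}=c\,\big[h(A_j+Q_{jk}/N)-h(A_j)\big]\,\Theta_{jk},\qquad f_i=f-\sum_{j,k}e_{i,jk}D_{jk}.$$
Each difference $f_i-f$ depends only on $y$, so $\sigma_{x,G}=0$.

**Smoothness and dissimilarity.** In this paragraph, derivatives are taken in $y/s$ unless stated otherwise.

As a function of $(w_{j-1},w_j,u^j/\sqrt N)$, each $A_j$ has a bounded Hessian. On $\{A_j\le1\}$, Lemma 6(a) gives $\|u^j\|=\mathcal O(\sqrt N)$. Hence $\|\nabla A_j\|\le C'/c$ there, where $C'$ is independent of $c$ and $\eta$. Since $h'$ is constant beyond $1/4$, each $h(A_j)$ is $C$-smooth.

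Each variable occurs in at most two of these terms, so their sum is $C$-smooth. Its gradient in the outer coordinates has norm $\mathcal O(\sqrt T)$, so composing with the outer map $\rho$ preserves this.

The bracket in $D_{jk}$ has size at most $2\eta/N$ and gradient $\mathcal O(N^{-1/2})$, and it is $C$-smooth by the same argument. The first two derivatives of $\Theta_{jk}$ are $\mathcal O(\sqrt N)$ and $\mathcal O(N)$. So $D_{jk}$ is $C$-smooth. For small $\eta$, and after enlarging $C'$,
$$\|\nabla D_{jk}\|\le c\Big(\frac{1+C'\eta}{\sqrt N}+\frac{8\eta}N\cdot\frac{C'}c+\frac{2\eta}N\cdot C'\sqrt N\Big)\le(1+\nu)\frac c{\sqrt N}.$$

Near any point at most one $D_{jk}$ is nonzero, and none of these constants depends on $s$. For large $s$, every $f_i$ is therefore $L_f$-smooth in $(x,y)$ with $L_f=(1+\nu)m$. Moreover,
$$\|\nabla_yf_i-\nabla_yf\|\le(1+\nu)\sigma\le(1+\gamma)\epsilon/\sqrt{\kappa-1}.$$

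**The value function.** We claim that
$$A_j>0\quad\Longrightarrow\quad\|\nabla\phi^j(u^j)\|\ge1-\nu.\tag{8}$$
If $w_{j-1}\ge1/4$, then the switch is at least $1$ and $\phi^j>-N$, so Lemma 6(b) applies. If $w_{j-1}<1/4$, then $\phi^j>2C_0N$, and Lemma 6(a) gives $\|\nabla\phi^j\|^2>N$.

Each $\phi^j$ is coercive, and by (8) its minimizer has $A_j\le0$. Hence $\Phi(x)=\max_v\Xi(x,v)$, where $\Xi$ is $(1-\nu)m$-strongly concave in $v$.

At the maximizer, $\nabla\Phi(x)=\nabla\phi(v)=m(v-x)$. Thus $\|\nabla\phi(x)\|\le(1+\nu)\|\nabla\Phi(x)\|$, which gives the large gradient property as in A.3. Also $\Phi\ge-C_0T$, $\Phi(0)\le0$ and $f(0,0)\ge-CT$. So Assumption 4 holds with $T=\Theta(H)$.

**The PL condition.** Let $g=\|\nabla_yf\|$. The inner blocks of this gradient give
$$\sum_jh'(A_j)^2\|\nabla\phi^j\|^2\le g^2/\sigma^2.\tag{9}$$
We have $h(t)\le h'(t)^2\max\{1,t\}$. When $A_j>0$, Lemma 6(a) and (8) give $\max\{1,A_j\}\le3(C_0+1)\|\nabla\phi^j\|^2$. For small $c$, it follows that
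$$c\sum_jh(A_j)\le\frac{\nu g^2}{2m\sigma^2}.$$

For small $c$ we also have $c|\partial_{w_j}A_j|\le1$ and $c|\partial_{w_{j-1}}A_j|\le\nu$. Together with (8), (9) and $s\sigma\le\nu$, this yields
$$\|\nabla_v\Xi\|\le sg+(1+\nu)\Big(\sum_jh'(A_j)^2\Big)^{1/2}\le\frac{(1+4\nu)g}\sigma .$$
Strong concavity of $\Xi$ now gives
$$\Phi-f\le\Big(\frac{(1+4\nu)^2}{1-\nu}+\nu\Big)\frac{g^2}{2m\sigma^2}\le\frac{(1+11\nu)(1+\nu)}{(1+10\nu)^2}\cdot\frac{\kappa g^2}{2L_f}\le\frac{g^2}{2\mu}.$$

**Blocking.** Let $\mathcal U_{jk}$ consist of the outer columns $j,\dots,T$ and all inner columns from $(j,k)$ onward. Call their coordinates *hidden*. Suppose they lie in $(-\eta,\eta)$ and $e_{i,jk}=1$. We check each term of $f_i$.

1. Outer terms after $j$ vanish, as do all $D_{j'k'}$ after $(j,k)$. For $l>j$, the quantity $A_l$ depends only on $\|u^l\|$.
2. Terms from blocks before $j$ involve hidden coordinates only through cutoff summands, which equal zero.
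3. Since $\Theta_{jk}=1$, block $j$ and $D_{jk}$ together contribute $-c\,h(A_j+Q_{jk}/N)$. This involves no hidden inner coordinate, because $\varphi-\zeta$ is constant near zero.
4. If $\psi(w_{j-1})=0$, then $w_j$ does not occur. Otherwise $\psi(2w_{j-1})=1$, and $\phi^j\ge-n\|\varphi\|_\infty\ge-N/4$. Thus $A_j$ and every $A_j+Q_{jk'}/N$ are at least $1/4$, where $h$ has slope $1$. The total dependence on $w_j$ is then $-\psi(w_{j-1})(\varphi(w_j)-\zeta(w_j))$, which is constant.
5. It remains to consider the hidden inner coordinates in $D_{jk'}$ for $k'<k$. If $\psi(w^j_{k-1})>0$, this term vanishes. Otherwise $A_j$ involves no hidden inner coordinate, and their cutoff summands equal zero.

There are $T(n-1)=\Omega(\kappa H)$ links. Lemma 7 proves the second claim of Theorem 2. ∎

## References

[1] H. Yang, Z. Liu, X. Zhang, J. Liu. SAGDA: Achieving $\mathcal O(\epsilon^{-2})$ communication complexity in federated min-max learning. NeurIPS, 2022.

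[2] W. Shen, M. Huang, J. Zhang, C. Shen. Stochastic smoothed gradient descent ascent for federated minimax optimization. AISTATS, 2024.

[3] J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS, 2022.

[4] S. Pan, J. Li. Lower bounds for nonconvex-PŁ minimax optimization. arXiv:2608.26799.

[5] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

[6] P. Sharma, R. Panda, G. Joshi. Federated minimax optimization with client heterogeneity. arXiv:2302.04249.

[7] C. Hou, K. K. Thekumparampil, G. Fanti, S. Oh. FedChain: Chained algorithms for near-optimal communication cost in federated learning. arXiv:2108.06869.

[8] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

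[9] K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.

[10] A. Ajalloeian, S. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051.

[11] C. Jin, P. Netrapalli, M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? ICML, 2020.

[12] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[13] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[14] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[15] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[16] S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

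[17] H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.

[18] M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. NeurIPS, 2019.

[19] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. ECML PKDD, 2016.
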